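\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{openproblem}{Open Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Dimension-free reverse isoperimetric inequalities\\ for parallel sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Any bound on the surface area of an arbitrary $r$-parallel set $A_r\subseteq\R^d$ must grow with $d$. We show that this growth is always caused by a small part of $A$. For every log-concave probability measure and every norm, one can delete measure $\eps$ from $A$ so that the $r$-parallel set of the remainder has surface area at most $\log(1/\eps)/r$. For Lebesgue measure, if $A_r$ has volume at most $V$, deleting volume $\eps V$ gives the bound $d(1-\eps^{1/d})V/r$. Both constants are asymptotically sharp as $\eps\to0$. For the Gaussian measure and any $\ell_p$-norm, a single deletion works for all radii at once: Jog's bound $\max(C,C/r)$ then holds with $C=O(\log(1/\eps))$ in place of $C=e^{\Theta(d)}$, and this order is optimal. The proofs rest on a Pl\"unnecke-type inequality for log-concave measures. We give applications to learning and to robust risk, and we also answer two further open problems of Jog.
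\end{abstract}

\section{Introduction}

How large can the boundary of a parallel set be? Thickening a set by $r$ removes its features at scales below $r$, so one expects a ratio of surface area to volume of order $1/r$. This paper concerns the dependence of that ratio on the dimension.

\begin{definition}
Let $K\subseteq\R^d$ be the unit ball of a norm $\|\cdot\|$. The $r$-parallel set of $A\subseteq\R^d$ is $A_r=\{x:\dist(x,A)<r\}$, with distances taken in this norm. Its upper $K$-surface area under a measure $\mu$ is
\[
\bar\mu_K(\partial A_r)=\limsup_{\delta\downarrow0}\frac{\mu(A_{r+\delta})-\mu(A_r)}{\delta}.
\]
\end{definition}

Write $\lambda$ for Lebesgue measure and $\gamma$ for the standard Gaussian measure. For the $\ell_2$- and $\ell_\infty$-norms, Jog~\cite{Jog} proved
\begin{equation}\label{eq:jog}
\bar\lambda_K(\partial A_r)\le C\,\frac{\lambda(A_r)}{r}
\qquad\text{and}\qquad
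\bar\gamma_K(\partial A_r)\le\max\Big(C,\frac Cr\Big),
\end{equation}
with $C=e^{\Theta(d)}$. He asked whether the Gaussian constant could be made independent of $d$, since it governs both of his applications to machine learning.

Nayar~\cite{Nayar} improved the two bounds to $d\lambda(A_r)/r$, for every norm, and to $18d\max(\sqrt d,1/r)$, for the Euclidean norm. He also showed that the dimension cannot be removed. The first bound is attained when $A$ is a point. In the Gaussian case, complements of convex sets are parallel sets, and their surface area can be of order $d^{1/4}$ by a theorem of Nazarov~\cite{Nazarov}, which matches an upper bound of Ball~\cite{Ball}. See~\cite{BGHT} for convex sets under other log-concave measures.

In these examples the set $A$ has zero or very small measure, although $A_r$ is large. Such sets play no part in the application to robust risk, where $A$ enters through $\mu_0(A)-\mu_1(A_{2r})$. Deleting mass $\eps$ from $A$ lowers this quantity by at most $\eps$. We therefore allow a small part of $A$ to be deleted before it is thickened, and we find that the dimension then disappears.

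\begin{result}[Formal statement in Theorem~\ref{thm:main}]
Fix any norm, a Borel set $A$, a radius $r>0$ and $\eps\in(0,1)$.
\begin{enumerate}
\item If $\lambda(A_r)\le V$, then some $X\subseteq A$ with $\lambda(A\setminus X)\le\eps V$ satisfies
\[
\bar\lambda_K(\partial X_r)\le d(1-\eps^{1/d})\frac Vr\le\log(1/\eps)\,\frac Vr.
\]
\item If $\mu$ is a log-concave probability measure, then some $X\subseteq A$ with $\mu(A\setminus X)\le\eps$ satisfies
\[
\bar\mu_K(\partial X_s)\le\frac{\log(1/\eps)}{r}\,\mu(X_s)\qquad\text{for all }s\ge r.
\]
\end{enumerate}
\end{result}

The first bound tends to Nayar's as $\eps\to0$. It is sharp up to a factor that tends to $1$ as $\eps\to0$, uniformly in the dimension and the norm. The second needs no normalization of $\mu$ and no relation between $\mu$ and the norm.

Here the subset $X$ depends on $r$. Deleting separately at each dyadic radius would cost a factor $\log\log(1/r)$. Our second result avoids this loss.

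\begin{result}[Formal statement in Theorem~\ref{thm:all}]
Let $K$ be an $\ell_p$-ball, $1\le p\le\infty$, and let $\eps\le1/2$. Every Borel set $A$ contains a compact set $X$ with $\gamma(A\setminus X)\le\eps$ and
\[
\bar\gamma_K(\partial X_r)\le\max\Big(C,\frac Cr\Big)\quad\text{for all }r>0,\qquad\text{where }C=O(\log(1/\eps)).
\]
The order of $C$ is optimal.
\end{result}

Note that the radius is prescribed in both results. Averaging shows that for any $A$, some radius in $[r,2r]$ has Gaussian surface area at most $1/r$, but it says nothing about a given radius. Note also that it is $A$ that changes little. The set $X_r$ may be much smaller than $A_r$.

Our method combines ideas from two subjects. Passing to a subset of minimal expansion comes from Pl\"unnecke's inequality in additive combinatorics~\cite{Plunnecke}, and in particular from the proofs of Petridis~\cite{Petridis11,Petridis12}. For Lebesgue measure, the bound $\log(1/\eps)V/r$ is a continuous counterpart of their results. Those proofs use translation invariance, which a log-concave measure lacks. In its place we use Strassen's matching theorem~\cite{Strassen} and McCann's displacement convexity~\cite{McCann}. The conclusion is an analogue of the monotonicity of $s^{-d}\lambda(A_s)$, which goes back to Kneser and Stach\'o~\cite{Kneser,Stacho,FM}. The functional that selects $X$ is a one-sided relative of the nonlocal perimeters studied in adversarial learning~\cite{BGM}. The passage to all radii requires a further argument, in which the set is trimmed one slice at a time, with weights that depend on the earlier slices.

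Section~\ref{sec:puzzles} isolates the two main ideas as puzzles. Sections~\ref{sec:main} and~\ref{sec:all} prove Results 1 and 2. Section~\ref{sec:further} is elementary and independent of the rest: it finds the sharp constant in Jog's reverse Brunn--Minkowski inequality and answers his other two open problems. Section~\ref{sec:ml} contains applications, and Section~\ref{sec:end} lists open problems.

\paragraph{Notation:}
\begin{itemize}
\item All sets are Borel, and all measures on $\R^d$ have densities. We put $\dist(x,\emptyset)=\infty$. The Euclidean norm is $|\cdot|$.
\item We use freely that $(A_r)_s=A_{r+s}$, and that $E\cap A_r=\emptyset$ exactly when $E_r\cap A=\emptyset$.
\item For $r>0$, the set $\{\dist(\cdot,A)=r\}$ has no density points and is therefore null. Hence $r\mapsto\mu(A_r)$ is continuous, and open and closed parallel sets give the same surface area.
\item A \emph{plan of range $s$} is a finite measure on $\{(x,y):\|x-y\|\le s\}$.
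\item $\phi$ is the standard normal density on $\R$, and $Q(u)=\int_u^\infty\phi$.
\end{itemize}

\section{Two puzzles}\label{sec:puzzles}

\paragraph{Dust puzzle:} Let $A\subseteq\R^d$ be a finite union of Euclidean balls that are more than $2r$ apart, with $\lambda(A_r)\le V$. Discard balls of total volume at most $\eps V$ so that the $r$-parallel set of the rest has surface area at most $\log(1/\eps)V/r$.

\paragraph{Solution:} Discard a ball if thickening multiplies its volume by more than $1/\eps$. The discarded volume is at most $\eps V$. If a ball of radius $\rho$ is kept, then its thickening has surface-to-volume ratio
\[
\frac{d}{\rho+r}\le\frac dr\log\Big(1+\frac r\rho\Big)\le\frac{\log(1/\eps)}{r}.\tag*{$\square$}
\]

A general set does not come divided into balls. Section~\ref{sec:main} identifies its dust by a minimization.

\paragraph{Jar puzzle:} Finitely many drops fall, one at a time, into a jar of capacity $1$. Any drop may later be removed. On arrival, a drop is stamped with the number $\log(1/w)$, where $w$ is the volume in the jar including that drop. Show that the sum of (volume)$\times$(stamp) over the drops in the jar never exceeds $1$.

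\paragraph{Solution:} Consider the drops now in the jar whose stamp exceeds $m$. When the last of them arrived, all of them were present, so their total volume is less than $e^{-m}$. The sum is therefore at most $\int_0^\infty e^{-m}\,dm=1$.\hfill$\square$

\medskip
In Section~\ref{sec:all} there is one jar for each dyadic radius. The drops are slices of the set, and a stamp bounds a surface-to-volume ratio.

\section{Reverse Euclidean and log-concave isoperimetric inequalities}\label{sec:main}

We treat two settings together. Each has a measure $\mu=e^{-\psi}dx$ and a family of comparison functions $\Lambda$ with parameter $a$.
\begin{itemize}
\item[(E)] $\mu=\lambda$, all sets are bounded, and $\Lambda(s)=(1+as)^d$ with $a>0$.
\item[(L)] $\mu$ is a probability measure, and for some $\kappa\ge0$ the function $\psi:\R^d\to\R\cup\{\infty\}$ satisfies
\[
\psi((1-\theta)x+\theta y)\le(1-\theta)\psi(x)+\theta\psi(y)+\tfrac\kappa2\theta(1-\theta)\|x-y\|^2
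\]
for all $x,y$ and $0<\theta<1$. Here $\Lambda(s)=\exp(as+\kappa s^2/2)$ with $a\in\R$.
\end{itemize}
Log-concave measures are the case $\kappa=0$. In both settings, $D=\{\psi<\infty\}$ is convex and $\Lambda(s)$ is strictly increasing in $a$ for $s>0$.

We begin with Hall's marriage theorem for measures.

\begin{lemma}[Strassen~\cite{Strassen}; see also {\cite[Theorem 1.27]{Villani}}]\label{lem:hall}
Let $\alpha,\beta$ be finite measures with $\alpha(E)\le\beta(E_s)$ for every $E$. Then there is a plan of range $s$ whose first marginal is $\alpha$ and whose second marginal is at most $\beta$.
\end{lemma}

The usual statement assumes equal masses. To reduce to it, give $\alpha$ the missing mass at an extra isolated point that may be matched to anything.

The next lemma says that matched mass must pass through a large intermediate set. It is McCann's argument~\cite{McCann}, applied with a cost that nearly enforces the range constraint.

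\begin{lemma}\label{lem:interp}
Let $0<t<s$. Suppose that a plan of range $s$ and mass $m$ has first marginal at most $\Lambda(s)\mu|_E$ and second marginal at most $\mu|_F$. Then
\[
m\le\frac{\Lambda(s)}{\Lambda(t)}\,\mu(E_t\cap F_{s-t}).
\]
\end{lemma}

\begin{proof}
By restricting the plan and passing to the limit, we may assume that its marginals $\rho_0,\rho_1$ have bounded support. Fix $s'>s$ and $\eta>0$. Let $h\ge0$ be a smooth convex function that vanishes on $sK$ and is at least $1$ outside $s'K$. (Mollify a multiple of $(\|z\|-\frac{s+s'}2)_+$.) Put $c(z)=h(z)+\eta|z|^2$.

The function $c$ is smooth and strongly convex. We use two standard facts about such costs; see~\cite{GM} and~\cite[Theorems 6.2.4 and 6.2.7]{AGS}. First, the optimal coupling of $\rho_0$ and $\rho_1$ for the cost $c(x-y)$ is induced by a map $T$, whose graph is $c$-cyclically monotone on a set of full $\rho_0$-measure. Second, $T$ is approximately differentiable $\rho_0$-almost everywhere, and $DT$ has real nonnegative eigenvalues $\ell_1,\dots,\ell_d$.

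Let $G$ be the set of $x\in E$ at which these properties hold, $\rho_0(x)>0$, $Tx\in F$ and $\|x-Tx\|\le s'$. The given plan has cost $O(\eta)$, so $\rho_0(G)\ge m-O(\eta)$. Put $J=\det DT$. For $G'\subseteq G$, the area formula gives
\[
\rho_0(G')\le\rho_1(T(G'))\le\mu(T(G'))\le\int_{G'}e^{-\psi(Tx)}J(x)\,dx.
\]
Thus, almost everywhere on $G$,
\begin{equation}\label{eq:dens}
\rho_0(x)\le\Lambda(s)e^{-\psi(x)}\qquad\text{and}\qquad\rho_0(x)\le e^{-\psi(Tx)}J(x).
\end{equation}

Let $\theta=t/s$ and $T_\theta x=(1-\theta)x+\theta Tx$. This map is injective on $G$. Indeed, suppose that $T_\theta x=T_\theta x'$, and put $v=x-Tx$ and $v'=x'-Tx'$. Then $x-Tx'=\theta v+(1-\theta)v'$ and $x'-Tx=\theta v'+(1-\theta)v$. Cyclical monotonicity and strict convexity force $v=v'$, and so $x=x'$.

In setting (E), we have $\det DT_\theta=\prod_i(1-\theta+\theta\ell_i)\ge(1-\theta+\theta J^{1/d})^d$. By~\eqref{eq:dens},
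\[
\det DT_\theta\ge\rho_0\,\big((1-\theta)\Lambda(s)^{-1/d}+\theta\big)^d=\rho_0\,\frac{\Lambda(t)}{\Lambda(s)}.
\]
In setting (L), we use $\det DT_\theta\ge J^\theta$ and obtain
\[
e^{-\psi(T_\theta x)}\det DT_\theta\ge\rho_0\,\Lambda(s)^{\theta-1}e^{-\kappa\theta(1-\theta)s'^2/2}.
\]
The factor multiplying $\rho_0$ tends to $\Lambda(t)/\Lambda(s)$ as $s'\downarrow s$.

Integrating over $G$ bounds $\mu(T_\theta(G))$ from below. Every point of $T_\theta(G)$ is within $\theta s'$ of $E$ and within $(1-\theta)s'$ of $F$. Let $\eta\downarrow0$ and then $s'\downarrow s$.
\end{proof}

We now say what it means for a set to contain no dust.

\begin{definition}
A set $X$ is \emph{$(r,L)$-solid} if $\mu(E)\le L\,\mu(E_r\cap X)$ for every $E\subseteq X_r$.
\end{definition}

An equivalent condition is
\begin{equation}\label{eq:solid}
\mu(X_r\setminus Y_r)\le L\,\mu(X\setminus Y)\qquad\text{for every }Y\subseteq X.
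\end{equation}
To see this, take $E=X_r\setminus Y_r$ in one direction and $Y=X\setminus E_r$ in the other.

\begin{lemma}\label{lem:union}
A finite union of $(r,L)$-solid sets is $(r,L)$-solid.
\end{lemma}

\begin{proof}
Let $X,X'$ be solid and $E\subseteq X_r\cup X'_r$. Apply the definition to $E\cap X_r$ with $X$, and to $E\setminus X_r$ with $X'$. The two resulting subsets of $E_r\cap(X\cup X')$ are disjoint, because $(E\setminus X_r)_r$ misses $X$.
\end{proof}

\begin{lemma}\label{lem:min}
Let $r_j,c_j>0$ be finitely or countably many numbers with $\sum_jc_j\mu(A_{r_j})<\infty$. Then
\[
\Phi(X)=\mu(A\setminus X)+\sum_jc_j\,\mu(X_{r_j})
\]
has a minimizer among the subsets of $A\cap D$. Every minimizer is $(r_j,1/c_j)$-solid for each $j$, and satisfies $\mu(A\setminus X)\le\sum_jc_j\mu(A_{r_j})$.
\end{lemma}

\begin{proof}
Since $(X\cup Y)_r=X_r\cup Y_r$ and $(X\cap Y)_r\subseteq X_r\cap Y_r$, we have
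\[
\Phi(X\cap Y)+\Phi(X\cup Y)\le\Phi(X)+\Phi(Y).
\]
Hence $\Phi-\inf\Phi$ is subadditive under intersections. Also, $\Phi$ is lower semicontinuous along decreasing sequences and continuous along increasing ones. Choose $X^n$ with $\Phi(X^n)\le\inf\Phi+2^{-n}$. Then $\Phi(\bigcap_{n>N}X^n)\le\inf\Phi+2^{-N}$, so $\bigcup_N\bigcap_{n>N}X^n$ is a minimizer.

Comparing a minimizer with its subsets gives~\eqref{eq:solid} for each $j$. Comparing it with $A\cap D$ gives the last claim.
\end{proof}

The next proposition is our Pl\"unnecke-type inequality. Solidity at one radius passes to all larger radii, and also to the parallel sets of $X$.

\begin{proposition}\label{prop:plunnecke}
Let $X\subseteq D$ be $(r,\Lambda(r))$-solid, and let $s\ge r$. Then:
\begin{enumerate}
\item[(a)] $X$ is $(s,\Lambda(s))$-solid.
\item[(b)] For $0<t<s$, the set $X_t$ is $\big(s-t,\ \Lambda(s)/\Lambda(t)\big)$-solid.
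\end{enumerate}
\end{proposition}

\begin{proof}
(a) Assume $s>r$, and let $\tilde\Lambda$ be the comparison function with a parameter $\tilde a>a$. By Lemma~\ref{lem:min}, some $Y\subseteq X$ minimizes $\tilde\Lambda(s)\mu(X\setminus Y)+\mu(Y_s)$, and $Y$ is $(s,\tilde\Lambda(s))$-solid. Put $Z=X\setminus Y$ and $F=X_s\setminus Y_s$. We show that both sets are $\mu$-null.

For $E\subseteq Z$, comparing $Y$ with $Y\cup E$ gives $\tilde\Lambda(s)\mu(E)\le\mu(E_s\cap F)$. Lemma~\ref{lem:hall} yields a plan of range $s$ with first marginal $\tilde\Lambda(s)\mu|_Z$ and second marginal at most $\mu|_F$. Therefore
\[
\tilde\Lambda(r)\mu(Z)\overset{(i)}\le\mu(Z_r\cap F_{s-r})\overset{(ii)}\le\mu(X_r\setminus Y_r)\overset{(iii)}\le\Lambda(r)\mu(Z).
\]
Here $(i)$ is Lemma~\ref{lem:interp}, $(ii)$ holds because $F_{s-r}$ misses $Y_r$, and $(iii)$ is~\eqref{eq:solid}. Since $\tilde\Lambda(r)>\Lambda(r)$, we get $\mu(Z)=0$ and $\mu(X_r\setminus Y_r)=0$.

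Suppose that $\mu(F)>0$. Then there are $y\in\operatorname{int}D$ and $x\in X$ with $\|y-x\|<s<\dist(y,Y)$. The point $z=x+\frac rs(y-x)$ lies in $\operatorname{int}D$ and satisfies $\|z-x\|<r<\dist(z,Y)$. So $X_r\setminus Y_r$ contains a neighborhood of $z$, which is a contradiction.

Consequently, every $E\subseteq X_s$ satisfies $\mu(E)=\mu(E\cap Y_s)\le\tilde\Lambda(s)\mu(E_s\cap X)$. Let $\tilde a\downarrow a$.

(b) Let $F\subseteq X_s=(X_t)_{s-t}$. By (a) and Lemma~\ref{lem:hall}, a plan of range $s$ matches $\mu|_F$ into $\Lambda(s)\mu|_X$. Lemma~\ref{lem:interp} with $E=X$ gives $\mu(F)\le\frac{\Lambda(s)}{\Lambda(t)}\mu(X_t\cap F_{s-t})$.
\end{proof}

\begin{theorem}\label{thm:main}
Work in setting (E) or (L), with any norm. Let $r>0$ and $\eps\in(0,1)$, and choose $a$ so that $\Lambda(r)=1/\eps$. Every set $A$ has a subset $X$ with $\mu(A\setminus X)\le\eps\mu(A_r)$ such that
\begin{equation}\label{eq:mono}
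\frac{\mu(X_s)}{\Lambda(s)}\le\frac{\mu(X_t)}{\Lambda(t)}\qquad\text{whenever $0<t\le s$ and $s\ge r$.}
\end{equation}
In particular, for all $s\ge r$,
\begin{align}
\bar\lambda_K(\partial X_s)&\le\frac{d(1-\eps^{1/d})}{r}\,\lambda(X_s)&&\text{in setting (E),}\label{eq:E}\\
\bar\mu_K(\partial X_s)&\le\Big(\frac{\log(1/\eps)}{r}+\kappa\Big(s-\frac r2\Big)\Big)\mu(X_s)&&\text{in setting (L).}\label{eq:L}
\end{align}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:min}, with the single radius $r$ and weight $\eps$, gives an $(r,1/\eps)$-solid set $X\subseteq A\cap D$ with $\mu(A\setminus X)\le\eps\mu(A_r)$. Testing the solidity in Proposition~\ref{prop:plunnecke}(b) on the set $X_s$ gives~\eqref{eq:mono}. It follows that $\bar\mu_K(\partial X_s)\le(\log\Lambda)'(s)\,\mu(X_s)$ for $s\ge r$.

In setting (E), $(\log\Lambda)'(s)\le da/(1+ar)$ and $1+ar=\eps^{-1/d}$. In setting (L), $(\log\Lambda)'(s)=a+\kappa s$ and $a=\log(1/\eps)/r-\kappa r/2$.
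\end{proof}

A set with $\lambda(A_r)<\infty$ is bounded, so Theorem~\ref{thm:main} contains Result 1.

\begin{remark}[Sharpness]
Suppose that $M=\log(1/\eps)>1$. Take $A=\rho K$ with $(\rho/(\rho+r))^d=M\eps$, and put $V=\lambda(A_r)$. If $X\subseteq A$ and $\lambda(A\setminus X)\le\eps V$, then $\lambda(X)\ge(1-1/M)\lambda(A)$. The Brunn--Minkowski inequality gives first $\lambda(X_r)\ge(1-1/M)V$, and then
\[
\bar\lambda_K(\partial X_r)\ge d\,\lambda(K)^{1/d}\lambda(X_r)^{1-1/d}\ge\Big(1-\frac1M\Big)\,d\big(1-(M\eps)^{1/d}\big)\frac Vr.
\]
By concavity of $x\mapsto1-e^{-x/d}$, this is at least $(1-\frac1M)(1-\frac{\log M}M)$ times $d(1-\eps^{1/d})V/r$. So~\eqref{eq:E} is asymptotically sharp as $\eps\to0$, uniformly in $d$, $K$ and $r$. Taking $\mu$ uniform on a slightly larger copy of $A_r$, and letting $d\to\infty$, shows that the coefficient of $\log(1/\eps)/r$ in~\eqref{eq:L} is also sharp when $\kappa=0$.
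\end{remark}

The theorem has a local form. For an arbitrary set, the Euclidean distance function satisfies $\Delta g\le(d-1)/g$. For $X$, there is a dimension-free comparison. (Comparisons for the distance to a perimeter minimizer go back at least to Caffarelli and C\'ordoba~\cite{CC}.)

\begin{corollary}
Let $\mu$ be log-concave, let the norm be Euclidean, and let $g=\dist(\cdot,X)$, where $X\ne\emptyset$ is the set constructed in Theorem~\ref{thm:main}. Then $\Delta g-\langle\nabla\psi,\nabla g\rangle\le a=\log(1/\eps)/r$ weakly on $\{g>r\}$. That is, every smooth $f\ge0$ with compact support in $\{g>r\}$ satisfies
\[
-\int\langle\nabla f,\nabla g\rangle\,d\mu\le a\int f\,d\mu.
\]
\end{corollary}

\begin{proof}
Fix $0<s<r$ and $\delta>0$. Define $f_\delta(z)=\sup\{f(y):|y-z|\le s,\ g(y)\ge g(z)+s-\delta\}$, with $\sup\emptyset=0$. For $v>0$ and $k\ge1$, put $u_k=r+k\delta$ and $E^k=\{f>v,\ u_k-\delta\le g<u_k\}$. Proposition~\ref{prop:plunnecke}(b) gives
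\[
\mu(E^k)\le e^{as}\mu(E^k_s\cap X_{u_k-s}).
\]
The set on the right lies in $\{f_\delta>v\}\cap\{u_k-\delta-s<g<u_k-s\}$. Summing over $k$ and integrating over $v$ gives $\int f\,d\mu\le e^{as}\int f_\delta\,d\mu$.

If $g$ is differentiable at $z$, then the only possible $y$ with $|y-z|\le s$ and $g(y)\ge g(z)+s$ is $z+s\nabla g(z)$. Letting $\delta\downarrow0$, we obtain $\int f\,d\mu\le e^{as}\int f(z+s\nabla g(z))\,d\mu(z)$. Now differentiate at $s=0$.
\end{proof}

\section{Reverse Gaussian isoperimetric inequality at all radii}\label{sec:all}

In this section $K$ is the $\ell_p$-ball, $d\ge2$, and $\mu=\nu\otimes\mu'$ on $\R\times\R^{d-1}$. Both factors are log-concave probability measures, and the density of $\nu$ is at most $1$. Examples include $\gamma$ and the uniform measure on the unit cube. Points are written $(t,y)$. Subsets of $\R^{d-1}$ are thickened in the $\ell_p$-norm, and their solidity refers to $\mu'$.

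Lemma~\ref{lem:min} lets us divide a budget $\eps$ among the dyadic radii. Any fixed division leaves some radii with a very small share. We therefore choose a new division for each slice, favoring the radii at which the earlier slices have placed the most volume.

\begin{proposition}\label{prop:slices}
Let $p<\infty$ and $0<\eps\le1/2$. Let $t_1,\dots,t_n\in\R$ and $A^1,\dots,A^n\subseteq\R^{d-1}$. There are sets $X^i\subseteq A^i$ with $\mu'(A^i\setminus X^i)\le\eps$ such that $S=\bigcup_i\{t_i\}\times X^i$ satisfies
\begin{equation}\label{eq:lip}
\mu(S_{r'})-\mu(S_r)\le c\log(1/\eps)\int_r^{r'}\max\Big(1,\frac1u\Big)\,du\qquad\text{for all }0<r<r'.
\end{equation}
Here $c$ is an absolute constant.
\end{proposition}

\begin{proof}
\emph{Step 1: The construction.} We choose $X^1,\dots,X^n$ in order. Once $X^i$ is chosen, put
\[
\rho_i(y)=\dist(y,X^i),\qquad g_i(t,y)=\big(|t-t_i|^p+\rho_i(y)^p\big)^{1/p},\qquad h_i=\min(g_1,\dots,g_i).
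\]
Set $h_0=\infty$. At the end, $h_n=\dist(\cdot,S)$.

For $j\ge1$, let $r_j=2^{-j}$. Given $X^1,\dots,X^{i-1}$, define
\[
w^i_j=\mu\{r_j/2\le h_{i-1}<4r_j\}+8r_j,\qquad c^i_j=\frac{\eps\,w^i_j}{11}.
\]
A number lies in at most three of the intervals $[r_j/2,4r_j)$, so $\sum_jw^i_j\le11$ and $\sum_jc^i_j\le\eps$. Let $X^i$ be given by Lemma~\ref{lem:min}, applied to $A^i$ with the weights $c^i_j$. Then $\mu'(A^i\setminus X^i)\le\eps$, and $X^i$ is $(r_j,1/c^i_j)$-solid for every $j$.

The set $\{g_i<4r_j\}$ lies in the slab $|t-t_i|<4r_j$, which has measure at most $8r_j$. Thus the weights also account for the new slice:
\begin{equation}\label{eq:jar}
\mu\{r_j/2\le h_i<4r_j\}\le w^i_j.
\end{equation}

\emph{Step 2: Splitting a thin shell.} Fix $r>0$. If $r<2$, choose $j\ge1$ with $2r_j\le r<4r_j$. If $r\ge2$, take $j=1$. In both cases $r_j\le r/2$ and $1/r_j\le4\max(1,1/r)$.

Put $u_0=2^{-1/p}r$. For $0\le u\le u_0$, let $b(u)=(r^p-u^p)^{1/p}$, so that $b(u)\ge u_0\ge r/2$. The derivative of $v\mapsto(u^p+v^p)^{1/p}$ at $b(u)$ is $(b(u)/r)^{p-1}\ge1/2$. By compactness, all sufficiently small $\delta\in(0,r_j/6)$ have the following property:
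\begin{equation}\label{eq:steep}
0\le u\le u_0\ \text{ and }\ (u^p+v^p)^{1/p}\ge r-\delta\quad\Longrightarrow\quad v>b(u)-3\delta.
\end{equation}
Let $E=\{r-\delta\le h_n<r\}$. At a point $(t,y)\in E$, every $g_i$ is at least $r-\delta$, and some $g_i$ is less than $r$. For such an index $i$, either $\rho_i(y)\le u_0$ or $|t-t_i|\le u_0$. We call the point \emph{vertical} in the first case, and \emph{horizontal with index $i$} in the second.

\emph{Step 3: Vertical points.} Fix $y$. For each $i$ with $\rho_i(y)\le u_0$, take the interval $|t-t_i|\le b(\rho_i(y))-3\delta$, and let $W$ be the union of these intervals. Each component of $W$ has length at least $r/2$. By~\eqref{eq:steep}, a vertical point $(t,y)$ has $t\notin W$, and $t$ is within $3\delta$ of $W$.

The left endpoints of the components are $r/2$-separated, and so are the right endpoints. A unimodal probability density bounded by $1$ sums to at most $1+2/r$ over an $r/2$-separated set. Applying this to the translates of the endpoints by up to $3\delta$, and integrating over $y$, we get
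\begin{equation}\label{eq:vert}
\mu\{\text{vertical points}\}\le6\delta\,(1+2/r).
\end{equation}

\emph{Step 4: Horizontal points.} For an integer $m$, let $I_m=\{i:e^{-m}\le c^i_j<e^{1-m}\}$. This set is empty unless $m\ge\log(1/\eps)$. Fix $m$ with $I_m\ne\emptyset$, and let $E^m$ be the set of horizontal points with an index in $I_m$.

As in the jar puzzle, consider the last member $k$ of $I_m$, and put $U=\{r_j/2\le h_k<r\}$. Then
\begin{equation}\label{eq:U}
\mu(U)\le w^k_j\le\frac{11e^{1-m}}{\eps}.
\end{equation}
The first inequality follows from~\eqref{eq:jar} when $r<2$, and from $w^k_1\ge4$ when $r\ge2$.

Fix $t$ for which $F=\{y:(t,y)\in E^m\}$ is nonempty. For $i\in I_m$ with $|t-t_i|\le u_0$, put $b_i=b(|t-t_i|)\ge r_j$, and let $G=\min_i(\rho_i-b_i)$ over these indices. This function is $1$-Lipschitz, and $-3\delta<G<0$ on $F$ by~\eqref{eq:steep}.

Let $0<s<r_j/m$. Each $X^i$ with $i\in I_m$ is $(r_j,e^m)$-solid. Proposition~\ref{prop:plunnecke}(b), with $\Lambda(u)=e^{mu/r_j}$, shows that $X^i_{b_i-s}$ is $(s,e)$-solid. By Lemma~\ref{lem:union}, so is the union $\{G<-s\}$ of these sets. Its $s$-parallel set is $\{G<0\}$, which contains $F$. Hence
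\begin{equation}\label{eq:push}
\mu'(F)\le e\,\mu'\big(F_s\cap\{G<-s\}\big).
\end{equation}

Consider a point $y$ of the set on the right. It satisfies $-s-3\delta<G(y)<-s$, which confines $s$ to an interval of length $3\delta$. It also satisfies $(t,y)\in U$. Indeed, $h_k(t,y)\ge h_n(t,y)>r-\delta-s\ge r_j/2$, while $G(y)<0$ gives $h_k(t,y)<r$. Integrating~\eqref{eq:push} over $s$ and then over $t$, we obtain
\[
\frac{r_j}{m}\,\mu(E^m)\le3e\,\delta\,\mu(U).
\]

\emph{Step 5: Summation.} Combining the last inequality with~\eqref{eq:vert} and~\eqref{eq:U} gives
\[
\frac{\mu(S_r)-\mu(S_{r-\delta})}{\delta}\le6\Big(1+\frac2r\Big)+\frac{33e^2}{\eps\,r_j}\sum_{m\ge\log(1/\eps)}me^{-m}\le c\log(1/\eps)\max\Big(1,\frac1r\Big).
\]
This bounds the upper left derivative of the continuous function $r\mapsto\mu(S_r)$ at every $r>0$. Inequality~\eqref{eq:lip} follows.
\end{proof}

\begin{theorem}\label{thm:all}
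Let $\mu=\gamma$, or more generally let $\mu=\nu\otimes\mu'$ be as above. Let $1\le p\le\infty$ and $0<\eps\le1/2$. Every set $A\subseteq\R^d$ contains a compact set $X$ with $\mu(A\setminus X)\le\eps$ and
\[
\bar\mu_K(\partial X_r)\le c'\log(1/\eps)\max\Big(1,\frac1r\Big)\qquad\text{for all }r>0,
\]
where $c'$ is an absolute constant.
\end{theorem}

\begin{proof}
After halving $\eps$, we may assume by inner regularity that $A$ is compact. If $\mu(A)\le\eps$, take $X=\emptyset$.

Otherwise, suppose first that $p<\infty$. For $N\ge1$ and $i\in\mathbb Z$, put $t_i=i/N$, and let $A^i$ be the projection of $A\cap([t_i,t_{i+1}]\times\R^{d-1})$ to $\R^{d-1}$. Only finitely many $A^i$ are nonempty. Let $X^i$ and $S^N$ be the sets given by Proposition~\ref{prop:slices}.

The set $\bigcup_i[t_i,t_{i+1}]\times X^i$ covers $A$ up to measure $\eps$. Hence $\mu(A\setminus S^N_{2/N})\le\eps$, and in particular $S^N\ne\emptyset$. Also $S^N\subseteq A_{2/N}$. Along a subsequence, the closures of $S^N$ therefore converge in the Hausdorff metric to a compact set $X\subseteq A$.

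For each $u>0$, eventually $S^N_{2/N}\subseteq X_u$, so $\mu(A\setminus X_u)\le\eps$. Letting $u\downarrow0$ gives $\mu(A\setminus X)\le\eps$. Moreover, $\mu(S^N_r)\to\mu(X_r)$ for every $r>0$, because $r\mapsto\mu(X_r)$ is continuous. So $X$ inherits~\eqref{eq:lip}, which implies the claim.

For $p=\infty$, use the $\ell_N$-norm at stage $N$. The constant in~\eqref{eq:lip} does not depend on $p$, and $\|x\|_\infty\le\|x\|_N\le d^{1/N}\|x\|_\infty$, so the same limit argument applies.
\end{proof}

We next show that $\log(1/\eps)/r$ is the correct order for the Gaussian measure, even at a single radius.

\begin{proposition}\label{prop:lower}
Let $M=\log(1/\eps)\ge9$ and $0<r\le\sqrt M/2$. There are $d$ and $A\subseteq\R^d$ such that every $X\subseteq A$ with $\gamma(A\setminus X)\le\eps$ satisfies $\bar\gamma_K(\partial X_r)\ge M/(11r)$, for every $\ell_p$-ball $K$.
\end{proposition}

\begin{proof}
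Put $s=M/(2r)$, $q=Q(s)$ and $d=\lfloor1/q\rfloor$, so that $dq(1-q)^{d-1}\ge1/e$. Let
\[
A=\bigcup_{i=1}^d\{x:\ x_i\ge s+r,\ \ x_j\le s\text{ for all }j\ne i\}.
\]
Recall that $u\le\phi(u)/Q(u)\le u+1$ for $u\ge0$. Thus
\[
\gamma(A)=dQ(s+r)(1-q)^{d-1}\ge\frac{Q(s+r)}{eQ(s)}\ge e^{-1-sr-r^2/2-r}\ge2\eps,
\]
and so $\gamma(X)\ge\gamma(A)/2$.

Take a line in the $i$th coordinate direction that meets $X$ and whose other coordinates are at most $s$. Let $b$ be the infimum of $x_i$ over its intersection with $X_r$. Since $X_r\subseteq\{\max_jx_j>s\}$, we have $b\ge s$. On this line, $X$ lies in $\{x_i\ge b+r\}$, while $X_{r+\delta}\setminus X_r$ contains $\{b-\delta<x_i<b\}$. For $\delta\le s$, the one-dimensional measure of the latter set is at least
\[
\delta\phi(b)\ge\delta\,\frac{\phi(s)}{Q(s+r)}\,Q(b+r),
\]
because $Q(b+r)/\phi(b)=\int_r^\infty e^{-bu-u^2/2}du$ decreases in $b$.

Integrate over these lines and sum over $i$. A point is counted more than once only if two of its coordinates lie in $(s-\delta,s]$, and such points have measure $O(\delta^2)$. Therefore
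\[
\bar\gamma_K(\partial X_r)\ge\frac{\phi(s)}{Q(s+r)}\,\gamma(X)\ge\frac{\phi(s)}{2eQ(s)}\ge\frac{s}{2e}\ge\frac{M}{11r}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:loglog}
For an arbitrary log-concave measure and norm, apply Lemma~\ref{lem:min} with $r_j=2^{-j}$ and $c_j=\eps/(2j^2)$. By Proposition~\ref{prop:plunnecke}, the resulting set $X$ satisfies $\bar\mu_K(\partial X_r)\le\frac2r\log(2j^2/\eps)$ whenever $2^{-j}\le r<2^{1-j}$. This is the $\log\log(1/r)$ loss that Theorem~\ref{thm:all} avoids.
\end{remark}

\section{Reverse Brunn--Minkowski and entropy power inequalities, and a counterexample}\label{sec:further}

No deletion takes place in this section. Jog~\cite{Jog} proved the following inequality with $2^{4d}$ in place of $2^d$, and noted that finite sets with well-separated sums require $2^d$.

\begin{proposition}
For the Euclidean norm, with unit ball $B$, all nonempty bounded sets $A,A'$ satisfy
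\[
\lambda(A_r+A'_r)\le\frac{2^d}{\lambda(rB)}\,\lambda(A_r)\,\lambda(A'_r).
\]
\end{proposition}

\begin{proof}
Put $S=A+A'$, so that $A_r+A'_r=S_{2r}$. Let $f=\mathbf 1_{rB}*\mathbf 1_{rB}$. Then $(\mathbf 1_{A_r}*\mathbf 1_{A'_r})(x)\ge f(x-z)$ for every $z\in S$. For $0<u<f(0)$, the set $\{f>u\}$ is an open ball of some radius $\rho(u)\le2r$. Since $s^{-d}\lambda(S_s)$ is nonincreasing~\cite{Stacho,FM},
\[
\lambda(A_r)\lambda(A'_r)\ge\int_0^{f(0)}\lambda(S_{\rho(u)})\,du\ge\frac{\lambda(S_{2r})}{\lambda(2rB)}\int_0^{f(0)}\lambda(\rho(u)B)\,du=\frac{\lambda(S_{2r})\,\lambda(rB)^2}{\lambda(2rB)}.\qedhere
\]
\end{proof}

The third open problem in~\cite{Jog} asks for the entropic analogue. It follows from data processing. Let $\xi,\eta$ be independent with finite second moments, and let $\xi',\eta'$ be obtained by adding independent $\mathcal N(0,rI)$ noise to each. Then
\[
h(\xi'+\eta')-\tfrac d2\log(4\pi er)=I(\xi+\eta;\xi'+\eta')\le I(\xi,\eta;\xi',\eta')=h(\xi')+h(\eta')-d\log(2\pi er).
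\]
This rearranges to the proposed inequality $h(\xi'+\eta')\le h(\xi')+h(\eta')-\frac d2\log(\pi er)$.

The second open problem asks whether $\bar\lambda_K(\partial A_1)$ is at most the $K$-surface area of $2K$ whenever $A$ is finite and $0\in A\subseteq K$. The answer is no.

\begin{proposition}
Let $K$ be the $\ell_1$-ball in $\R^3$, and let $A$ consist of its center and its six vertices. Then $\bar\lambda_K(\partial A_1)=22$, whereas $2K$ has $K$-surface area $16$.
\end{proposition}

\begin{proof}
Let $1\le s\le3/2$. In the positive octant, put $\sigma=x_1+x_2+x_3$ and $y_i=\sigma-2x_i$. This substitution has Jacobian $4$, and $y_1+y_2+y_3=\sigma$. Up to a null set, the part of $(1+s)K\setminus A_s$ in this octant is given by $s<\sigma<1+s$ and $y_i>s-1$ for all $i$. (These conditions imply $x_i>0$.) Summing over the eight octants,
\[
\lambda(A_s)=\tfrac43(1+s)^3-\tfrac13\big[(4-2s)^3-(3-2s)^3\big].
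\]
The right derivative at $s=1$ is $16+6$.
\end{proof}

\section{Applications to machine learning}\label{sec:ml}

\subsection{Computational complexity for learning parallel sets}

Klivans, O'Donnell and Servedio~\cite{KOS} showed that sets of Gaussian surface area at most $\Gamma$ can be learned under $\gamma$, to accuracy $\eta$ and with constant confidence, in time $d^{O(\Gamma^2/\eta^2)}$ in the PAC model and $d^{O(\Gamma^2/\eta^4)}$ in the agnostic model. With~\eqref{eq:jog}, these times are doubly exponential in $d$. Theorem~\ref{thm:all} gives the following.

\begin{corollary}
Use the $\ell_2$- or $\ell_\infty$-norm, and let $\eps\le1/2$. For $0<r\le1$ there are classes $\mathcal C_{r,\eps}$ with two properties:
\begin{enumerate}
\item Every $A$ contains a set $X$ with $\gamma(A\setminus X)\le\eps$ such that $X_r\in\mathcal C_{r,\eps}$ for all $r\le1$.
\item $\mathcal C_{r,\eps}$ is PAC learnable in time $d^{O(\log^2(1/\eps)/(r^2\eta^2))}$, and agnostically learnable in time $d^{O(\log^2(1/\eps)/(r^2\eta^4))}$.
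\end{enumerate}
\end{corollary}

\begin{proof}
Let $\mathcal C_{r,\eps}$ consist of the sets whose Gaussian surface area, in the Euclidean sense, is at most $c'\log(1/\eps)/r$. Euclidean surface area is at most $\ell_\infty$ surface area, so Theorem~\ref{thm:all} applies for both norms.
\end{proof}

\subsection{Stability of robust risk}

Consider two equally likely classes with distributions $\mu_0$ and $\mu_1$, and an adversary with budget $r$. The optimal robust risk is $(1-D_r)/2$, where
\[
D_r=\sup_A\ \big[\mu_0(A)-\mu_1(A_{2r})\big];
\]
see~\cite{BCM,PJ}. Jog's analysis of the estimation of $D_r$ depends on its continuity in $r$, which he obtains from~\eqref{eq:jog} with a constant $e^{\Theta(d)}$. We obtain a dimension-free modulus of continuity, and no deletion appears in the conclusion.

\begin{corollary}
Suppose that $\mu=(\mu_0+\mu_1)/2$ satisfies (L). Then for $0<\delta<r$,
\[
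0\le D_r-D_{r+\delta}\le\frac{2\delta}{r}\log\frac{er}{\delta}+8\kappa r\delta.
\]
\end{corollary}

\begin{proof}
Given $A$, apply Theorem~\ref{thm:main} with radius $2r$ and $\eps=\delta/r$. By~\eqref{eq:mono},
\[
\mu(X_{2r+2\delta}\setminus X_{2r})\le\log\frac{\Lambda(2r+2\delta)}{\Lambda(2r)}=\frac\delta r\log\frac r\delta+2\kappa\delta(r+\delta).
\]
Since $\mu_0,\mu_1\le2\mu$ and $X_{2r}\subseteq A_{2r}$,
\[
D_{r+\delta}\ge\mu_0(X)-\mu_1(X_{2r+2\delta})\ge\mu_0(A)-\mu_1(A_{2r})-\frac{2\delta}r-\frac{2\delta}r\log\frac r\delta-8\kappa r\delta.
\]
Take the supremum over $A$.
\end{proof}

With $\kappa=0$, this covers every norm, every log-concave input distribution and every labeling. It also covers the model of~\cite{Jog}, in which each $\mu_i$ is the convolution of $\mathcal N(0,\sigma^2I)$ with a distribution supported in a fixed Euclidean ball of radius $R$. There $\nabla^2\psi=\sigma^{-2}I-\sigma^{-4}\Sigma$, where $\Sigma\preceq R^2I$ is the posterior covariance of the unsmoothed variable. So (L) holds for the Euclidean norm with $\kappa=R^2/\sigma^4$.

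\section{Conclusion and open problems}\label{sec:end}

Once a part of measure $\eps$ may be deleted from the underlying set, $\log(1/\eps)$ takes the place of the dimension in the reverse isoperimetric inequalities for parallel sets. At a prescribed radius this holds for all log-concave measures and all norms. Our proof for all radii at once uses a product structure.

\begin{openproblem}
Can the $\log\log(1/r)$ term in Remark~\ref{rem:loglog} be removed for every log-concave measure and every norm?
\end{openproblem}

For the Gaussian measure, Theorem~\ref{thm:main} and Proposition~\ref{prop:lower} place the best coefficient of $\log(1/\eps)/r$ between $1/11$ and $1$.

\begin{openproblem}
What is the limit of this coefficient as $\eps\to0$?
\end{openproblem}

\end{document}
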